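# A lower bound for value set iteration with arbitrary local policy sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value set iteration (VSI) augments each step of value iteration with the value functions of a freely chosen set of policies. This note asks how far from the current greedy policy those policies must reach in the worst case. We construct discounted Markov decision processes with $n$ states, two actions per state and polynomial bit length, the discount factor being part of the input. On them VSI needs $2^{\Omega(n)}$ iterations whenever each nonempty set contains the greedy policy and only policies that differ from it in at most $cn$ states, where $c>0$ is a small absolute constant. The sets may be exponentially large and may be chosen with full knowledge of an optimal policy. The bound persists with high probability if $2^{cn}$ samples from a distribution fixed in advance are added to every set. The radius is optimal up to the constant: with two actions per state, VSI started from the value function of a policy is exact after $n+1$ iterations if it uses all policies within distance $n/2$ of the greedy one.

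*Keywords:* Markov decision processes; Value iteration; Policy iteration; Lower bounds; Error-correcting codes

## 1. Introduction

Let $(X,A,P,R)$ be a Markov decision process (MDP) with $n$ states, action set $A=\{0,1\}$ at every state, and discount factor $\gamma\in(0,1)$ (Puterman, 1994). Its set of stationary deterministic policies is $\Pi=\{0,1\}^X$. We write $V^\pi$ for the value function of $\pi$ and $V^*=\max_\pi V^\pi$. Maxima and inequalities between functions are pointwise, and $\|\cdot\|$ is the maximum norm. Value iteration (VI) repeats the operator
$$L(u)(x):=\max_{a\in A}\Big(R(x,a)+\gamma\sum_{x'\in X}P^a_{xx'}u(x')\Big).$$
A policy is *greedy* for $u$ if it attains this maximum at every state.

Chang (2014) introduced value set iteration (VSI), which computes
$$V_{k+1}=T(V_k,\Delta_k):=L\Big(\max\Big\{V_k,\max_{\pi\in\Delta_k}V^\pi\Big\}\Big)$$
for arbitrary sets $\Delta_k\subseteq\Pi$. He proved convergence at rate $\gamma$ for every choice of the sets, and suggested that a good choice might overcome the dependence of VI on $1/(1-\gamma)$. Since $\Delta_0=\Pi$ solves the problem at once, a lower bound must restrict the sets in some way. A natural restriction is locality. One evaluates the current greedy policy and variations of it, found by local search, mutation, a learned sampler or outside advice.

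Exponential lower bounds are known for Howard's policy iteration (PI), which evaluates the greedy policy alone (Fearnley, 2010; Hollanders, Delvenne, & Jungers, 2012). Zhong and Ye (2026) obtained one for deterministic MDPs with two actions per state. Christ and Yannakakis (2023) gave superpolynomial bounds that survive perturbation of the data. For parity games, Friedmann (2011) also defeated the rule that takes the best combination of improving switches. Some bounds cover classes of single-switch rules, namely mixtures of three classical rules (Disser & Mosis, 2023) and rules that see only certain rankings (Disser, Loho, Maat, & Mosis, 2025). Such classes must limit what the rule knows, because a rule that knows an optimal policy finishes with at most $n$ improving switches.

In this note we prove an exponential lower bound for VSI with *no limit on the knowledge or computing power* of the rule that selects the sets (cf. Theorem 7). A single MDP defeats every sequence of sets that contain the greedy policy and stay within Hamming distance $cn$ of it. To our knowledge, no superpolynomial bound for unrestricted selection has been published even for distance one. We also show that distance $n/2$ suffices for convergence in $n+1$ iterations (cf. Theorem 2). The radius needed for a polynomial iteration bound, uniformly in $\gamma$, is therefore $\Theta(n)$.

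Both results rest on error-correcting codes. If whole neighborhoods are evaluated, the greedy policies form a code whose minimum distance exceeds the radius. A hard example must therefore make VSI walk through a code of positive rate and linear distance. We use expander codes (Sipser & Spielman, 1996) and their stopping sets (Di, Proietti, Telatar, Richardson, & Urbanke, 2002). Three other devices have precedents: cycles with a tiny escape probability (Fearnley, 2010), simulation of circuits inside an MDP (Fearnley & Savani, 2015), and passing a counter between copies (Zhong & Ye, 2026).

## 2. Value set iteration with local policy sets

### 2.1. General framework

Call $u$ a *subsolution* if $u\le L(u)$. The following facts are standard.

**Lemma 1.**

1. *Every $V^\pi$ is a subsolution. Maxima of subsolutions and their images under $L$ are subsolutions.*
2. *If $g$ is greedy for a subsolution $u$, then $V^g\ge L(u)\ge u$.*

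*Both parts also hold for $\gamma=1$ if every policy almost surely reaches an absorbing state of reward zero at which the functions vanish.*

**Proof.** Part (1) follows from the monotonicity of $L$. For (2), let $L_g$ be the evaluation operator of $g$. Then $L_g(u)=L(u)\ge u$, so the iterates $L_g^j(u)$ increase to $V^g$. ∎

Let $\mathcal N(g,r)$ be the set of policies that differ from $g$ in at most $r$ states. We study the following scheme. The stopping test is omitted, since our lower bound applies to every iterate.

**VSI with local sets**

1. **Initialization**: Choose $V_0$, a radius $r$, an integer $N\ge0$ and a distribution $d$ on $\Pi$. Set $k=0$.
2. **Loop**:
   - 2.1 Take any policy $g_k$ greedy for $V_k$.
   - 2.2 Select any $\Lambda_k$ that is empty or satisfies $g_k\in\Lambda_k\subseteq\mathcal N(g_k,r)$. Draw a set $\Psi_k$ of $N$ independent samples from $d$.
   - 2.3 Set $\Delta_k=\Lambda_k\cup\Psi_k$, $V_{k+1}=T(V_k,\Delta_k)$ and $k\leftarrow k+1$.

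Part (1) of the next theorem is the connection with codes, and part (2) follows from it by the argument of Plotkin (1960).

**Theorem 2.** *Let $V_0$ be a subsolution and let $\Lambda_k=\mathcal N(g_k,r)$ for all $k$.*

1. *If $V_K\ne V^*$, then any two of $g_0,\dots,g_K$ differ in more than $r$ states.*
2. *If $r\ge\lfloor n/2\rfloor$, then $V_{n+1}=V^*$.*

**Proof.** By Lemma 1, the $V_k$ form a nondecreasing sequence of subsolutions. If $g_j\in\Lambda_k$ with $k<j\le K$, then $L(V_j)\le V^{g_j}\le V_{k+1}\le V_j$. Hence $V_j=V^*$ and $V_K=V^*$, which proves (1).

For (2), suppose $V_K\ne V^*$ and view $g_0,\dots,g_K$ as vectors in $\{\pm1\}^n$. Their pairwise inner products are at most $-1$. The squared length of their sum is then at most $(K+1)(n-K)$, so $K\le n$. ∎

### 2.2. Example: a counter protected by a code

We first fix the code. The symbol $\oplus$ denotes digitwise addition modulo 2.

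**Lemma 3.** *For every $m$ there are a set $J\supseteq\{0,\dots,m-1\}$ of at most $12m$ nodes, a family of subsets of $J$ of size two or three, called checks, and a map $C:\{0,\dots,2^m-1\}\to\{0,1\}^J$ with the following properties.*

1. *Each node lies in at least one and at most five checks.*
2. *$C(s\oplus s')=C(s)\oplus C(s')$, and $C_j(s)$ is binary digit $j$ of $s$ for $0\le j<m$.*
3. *Each $C(s)$ has even parity on each check.*
4. *A nonempty set of nodes that meets no check in exactly one node has more than $10^{-4}m$ elements.*

**Proof.** Let each of $2m$ nodes pick five of $m$ rows, independently and uniformly. Identify a row with the set of nodes that picked it. If a set of $j$ nodes meets no row exactly once, then at least $2j$ of its $5j$ picks repeat an earlier pick. The probability that such a set exists with $1\le j\le10^{-4}m$ is at most
$$\sum_j\binom{2m}{j}2^{5j}(5j/m)^{2j}\le\sum_j(1600e\,j/m)^j<1.$$
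Fix an outcome with no such set.

The vectors with even parity on all rows form a space of dimension at least $m$. Take an $m$-dimensional subspace and $m$ coordinates onto which it projects bijectively. This defines $C$. While some row has a single node, delete that node from the system, as it is always zero. Discard empty rows.

Finally, repeatedly split a row $\{v_1,\dots,v_j\}$ with $j\ge4$ into $\{v_1,v_2,v\}$ and $\{v,v_3,\dots,v_j\}$, where $v$ is a new node and $C_v=C_{v_1}\oplus C_{v_2}$. If a nonempty set meets no row exactly once after a split, then removing $v$ from it leaves a nonempty set with that property before the split. So (4) is preserved. At most $10m$ nodes are added. ∎

Fix $m\ge10^4$ and put
$$q=2^m,\qquad r=\lfloor10^{-4}m\rfloor,\qquad \theta=40^{-|J|}/100,\qquad \omega=\theta^{20}.$$
Note that $100mq\le1/\theta$. Further small parameters $\eta,\zeta,\epsilon$ are set in (2) below.

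We build an undiscounted MDP with an absorbing state $\bot$. Discounting is introduced in Section 2.4. Let $W^\pi$ denote expected total reward and let $F$ be the operator $L$ with $\gamma=1$. All functions vanish at $\bot$. The *value of an action* under $w$ is its reward plus the expectation of $w$ at the next state. Unmentioned rewards are zero, random choices are uniform, and a state with only one described action has two copies of it.

**Units.** Besides $\bot$, there are 16 identical units, indexed modulo 16. Unit $i$ has the following states. The move called an *exit* is defined afterwards.

- The *hub* $h_i$ moves to a random selector with probability $\omega$, and otherwise to a random pin.
- There are $r+1$ *pins* of each sign, $+$ and $-$. A pin is either *closed* and moves to $h_i$, or *open* and exits.
- *Selector* $j\in\{0,\dots,m-1\}$ chooses a bit $b_j$. With probability $\epsilon$ it moves to $\bot$ and earns $m2^jb_j$. Otherwise it moves to claim $(14,j,b_j)$. The selectors *spell* the number $\sigma=\sum_j2^jb_j$.

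For each *layer* $l\in\{1,\dots,14\}$, node $v$ and bit $b$, the unit also has these states.

- *Claim* $(l,v,b)$ moves to latch $(l,v,b)$ with probability $3/4$. Otherwise it moves to gate $(l,v,b,G)$ for a random check $G\ni v$.
- *Gate* $(l,v,b,G)$ chooses one of the at most two even-parity vectors $\beta\in\{0,1\}^G$ with $\beta_v=b$. It moves to claim $(l,v',\beta_{v'})$ for a random $v'\in G\setminus\{v\}$.
- *Latch* $(l,v,b)$ is closed or open. If closed, it moves to claim $(l-1,v,b)$, where a claim of layer 0 means $h_i$. If open, it exits with probability $\theta^l$ and otherwise moves to $h_i$.

A claim or latch $(l,v,b)$ is *$s$-true* if $b=C_v(s)$, and *$s$-false* otherwise. A policy *follows $s$* in a layer if every gate of an $s$-true claim in that layer chooses the restriction of $C(s)$.

If no open state is reachable from a hub, its value is the spelled number. In particular, closing everything and spelling $q-1$ gives $q-1$. The remaining states lead greedy policies to store the numbers one after another instead.

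**Linear actions.** Let $Y\ni\bot$ be a set of states and let $\phi(w)=\phi^{0}+\sum_{x\in Y\setminus\{\bot\}}\phi^{x}w(x)$ be affine, with all coefficients bounded in absolute value by $K\ge1$. Let $0<\lambda\le1/(K|Y|^2)$. The *linear action* for $\phi$ earns $\lambda\phi^0$, moves to each $x\in Y\setminus\{\bot\}$ with probability $1/|Y|+\lambda\phi^x$, and otherwise moves to $\bot$. Its value under $w$ is
$$\operatorname{avg}_Yw+\lambda\phi(w).$$
Its reward lies in $[-1,1]$, and it moves to $\bot$ with probability at most $2/|Y|$. For a family of such actions on one set $Y$, we use the largest power of $1/2$ that is admissible as a common $\lambda$.

If a state $z$ has the linear actions for $\phi$ and $\phi'$, its *reading* is the affine function $(w(z)-\operatorname{avg}_Yw)/\lambda$. The reading equals $\max\{\phi(w),\phi'(w)\}$ whenever $w(z)=F(w)(z)$.

**Control states.** Unit $i$ has three *stages* of control states. They read the number stored in unit $i-8$ and add 8 to it. In stages 2 and 3, the set $Y$ consists of $\bot$, $h_{i-8}$ and the earlier stages.

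1. For $v\in J$, state $z_v$ moves either to claim $(14,v,1)$ of unit $i-8$, or to $h_{i-8}$ with reward $-\theta^{15}$. Put $f_v(w)=1+\theta^{-15}(w(z_v)-w(h_{i-8}))$.
2. For $3\le j<m$, a state has the linear actions for $0$ and $1-\sum_{3\le j'<j}(1-f_{j'})$. Its reading is $f'_j$. Put $f'_m=0$.
3. For $v\in J$, a state has the linear actions for $\pm\big(f_v-\sum_{j=3}^{m-1}(f'_j-f'_{j+1})\,C_v(2^{j+1}-8)\big)$. Its reading is $f''_v$.

For $0\le s<q-8$, the *nominal values for $s$* are given by $w(h_{i-8})=s$, by $w(z_v)=s-\theta^{15}(1-C_v(s))$, and by $w=F(w)$ in stages 2 and 3.

At these values $f_v=C_v(s)$, and $f'_j$ indicates whether digit $j$ changes when 8 is added to $s$. If $j$ is the highest digit that changes, then $s+8=s\oplus(2^{j+1}-8)$. Linearity of $C$ therefore gives
$$f''_v=C_v(s+8).\tag{1}$$

**Exits.** For unit $i$, define the affine functions
$$\xi_j(w)=\frac{w(h_{i-5})+5-j-w(h_{i-j})}{16}\quad(1\le j\le4),$$
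$$\chi=-\xi_1+2\xi_2-2\xi_3+2\xi_4,\qquad\psi=\xi_2-2\xi_4 .$$
They serve as a clock. Put $\delta_{v,0}=f''_v$ and $\delta_{v,1}=1-f''_v$. Give each pin or latch $x$ the *signal*
$$\phi_x=\begin{cases}\pm\theta^{17}\chi&\text{for a pin of sign }\pm,\\ \theta^{-l}\,l\,(4\psi-\theta^{16})-\delta_{v,b}&\text{for latch }(l,v,b).\end{cases}$$
Let $Y_i$ consist of $\bot$, the hubs $h_{i-1},\dots,h_{i-5},h_{i-8}$ and the control states of unit $i$. Let $\lambda$ be the common scale of the linear actions for the signals on $Y_i$, and set
$$\eta=\theta^{21}\lambda,\qquad\zeta=\eta\lambda,\qquad\epsilon=\theta^{20}\zeta.\tag{2}$$

The exit at $x$ earns $-21/2$. With probability $1-\eta$ it moves to $h_{i-5}$, and with probability $\eta$ it performs the linear action for $\phi_x$. Its value is
$$e_x(w)=e_0(w)+\zeta\phi_x(w),\qquad e_0(w):=(1-\eta)w(h_{i-5})+\eta\operatorname{avg}_{Y_i}w-21/2 .$$
The value of opening a latch $x$ of layer $l$ is
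$$o_x(w)=(1-\theta^l)w(h_i)+\theta^le_x(w).$$
Both $e_x$ and $o_x$ are monotone in $w$, because they are values of actual moves.

This completes the construction. It has $O(m)$ states, and every number in it has $O(m)$ bits. Under any policy, every state can reach a hub or $\bot$, and every hub can reach $\bot$. Thus all policies terminate almost surely.

### 2.3. Analysis of one iteration

We begin with three observations that hold for every policy $\pi$.

First, at most three control states are visited in a row, and only at the start or after an exit. A selector pays at most $mq/2$, and only once. Hence $W^\pi\le mq$, and
$$e_x(W^\pi)\le\max\{W^\pi(h_{i-5}),0\}-41/4.\tag{3}$$
Also, for any $w$ with $\|w\|\le mq$,
$$|e_x(w)-w(h_{i-5})+21/2|\le\eta/\theta,\tag{4}$$
and the same bound holds for $e_0$.

Second, an excursion from $h_i$ ends by returning to $h_i$, by terminating at a selector, or by an exit. Let $p_x$ be the probability that it ends by the exit at $x$. Then $y=W^\pi(h_i)$ satisfies
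$$\omega\epsilon(\sigma-y)+\sum_xp_x\big(e_x(W^\pi)-y\big)=0.\tag{5}$$
All open pins have the same $p_x\ge1/m$. Writing $l(x)$ for the layer of $x$, we have $\sum_{\text{latches}}p_x\theta^{-l(x)}\le\omega$.

Third, from a claim of layer $l$ the process earns nothing until it reaches an open latch or the hub. So the value of the claim is an average of $W^\pi(h_i)$ and of the numbers $o_x(W^\pi)$ for open latches in layers at most $l$. We call this *averaging*.

The next lemma shows that $r$ changes cannot make a false claim safe.

**Lemma 4.** *Suppose $g$ opens all $s$-false latches in layer $l$ of a unit, and let $\pi\in\mathcal N(g,r)$. Under $\pi$:*

1. *From any $s$-false claim of layer $l$, the first latch visited is open and $s$-false with probability at least $100\theta$.*
2. *If $l=14$ and the selectors do not spell $s$, then $\sum_{\text{latches}}p_x\ge\omega\theta^{16}$.*

**Proof.** Let $S$ be the set of nodes whose false claim can be reached from the given one through gates and false claims of layer $l$. Take $v\in S$ and a check $G\ni v$. The vector chosen by the corresponding gate differs from $C(s)$ at $v$. By parity it also differs at some other $v'\in G$. So the false claim of $v'$ is the next claim after that of $v$ with probability at least $\frac14\cdot\frac15\cdot\frac12=\frac1{40}$.

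Thus $S$ meets no check exactly once, and $|S|>r$ by Lemma 3. Some node of $S$ therefore has its false latch open under $\pi$. A simple path reaches that latch with probability at least $40^{-|J|}=100\theta$.

For (2), some selector points to a false claim. The exit probability is then at least $\omega m^{-1}(1-\epsilon)100\theta^{15}\ge\omega\theta^{16}$. ∎

We now describe the intended run. All times $t$ below are integers in $[128,q-16]$. At time $t$, unit $i$ has *age* $\alpha=(t-i)\bmod16$, and we put $\tau=t-\alpha$. Unit $i-j$ then has age $(\alpha+j)\bmod 16$.

During ages 0 to 10, a unit holds the number $\tau$ and loses one layer of protection per step. During ages 11 to 15, it is blocked by its pins and reloaded with $\tau+16$. Precisely, a policy $g$ is *on schedule at time $t$* if the following hold in every unit.

- **(S1)** If $\alpha\le11$, then $W^g\ge\tau$ at the hub and at the $\tau$-true claims of layer 14, and $g$ opens all $\tau$-false latches in layers $l\ge\alpha+3$.
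- **(S2)** If $\alpha\ge12$, then $g$ opens all pins of sign $(-1)^\alpha$.
- **(S3)** If $\alpha\in\{13,14\}$, then $g$ opens all latches.
- **(S4)** If $\alpha\in\{14,15\}$, then $g$ spells $\tau+16$ and follows it in every layer.
- **(S5)** If $\alpha=15$, then $g$ closes all $(\tau+16)$-true latches and opens all $(\tau+16)$-false latches in layers $l\ge2$.
- **(S6)** In the control stages numbered at most $\alpha-8$, $W^g$ is at least the nominal value for $\tau+8$.

In the next two lemmas we assume that
$$g\text{ is on schedule at time }t,\qquad g\in\Lambda\subseteq\mathcal N(g,r),\qquad u=\max_{\pi\in\Lambda}W^\pi.\tag{6}$$
The first shows that $\Lambda$ has little influence on the values that pass between units.

**Lemma 5.** *Under (6), the following hold in every unit, for both $w=W^g$ and $w=u$.*

1. *$4\le w(x)\le mq$ at every state $x$ of the unit.*
2. *If $\alpha\le10$, then $w(h_i)=\tau$. If $\alpha=11$, then $\tau\le w(h_i)\le\tau+1$. If $\alpha\ge12$, then $|w(h_i)-\tau-\frac12|\le2\eta/\theta$.*
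3. *If $\alpha\le10$, then $o_x(w)\ge\tau-16\theta^l$ for every latch of layer $l$, and $w\le\tau$ at every claim. Moreover, $w\le\tau-100\theta^{l+1}$ at the $\tau$-false claims of layers $l\ge\alpha+3$.*
4. *If $\alpha\ge8$, then $w$ is nominal for $\tau+8$ in stages at most $\alpha-8$, and $F(w)$ is nominal in stages at most $\alpha-7$.*

**Proof.** For (1), run $g$ until it reaches $\bot$ or a hub of age at most 11. An exit leads to a hub with probability at least $1-\eta$. From a hub of age at least 12, (S2) makes the process exit before terminating with probability at least $1-\epsilon$. That exit leads to a hub of age at most 4 with probability at least $1-\eta$.

Hence the expected number of exits is at most 3, the expected reward is at least $-50$, and $\bot$ is avoided with probability at least $1/2$. By (S1), $W^g\ge(t-11)/2-50\ge4$. In particular, (4) applies to $w$.

For (2), put $\bar y_i=\tau$ if $\alpha\le10$ and $\bar y_i=\tau+1$ otherwise. In both cases $\bar y_{i-5}\le\bar y_i+10$. Let $\pi\in\Lambda$, and suppose that $\max_i(W^\pi(h_i)-\bar y_i)$ is positive and attained at $i$. Put $y=W^\pi(h_i)$.

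By (3), every exit of unit $i$ has value at most $y-1/4$. Then (5) forces $\sigma\ge y>\tau$ and $\sum_xp_x\le4\omega\epsilon q<\omega\theta^{16}$. For $\alpha\le11$ this contradicts (S1) and Lemma 4(2). For $\alpha\ge12$ it contradicts (S2), because $\pi$ leaves a pin open. Thus $u(h_i)\le\bar y_i$ for all $i$. Together with (S1), this settles $\alpha\le11$.

If $\alpha\ge12$, then $w(h_{i-5})=\tau+11$, so all $e_x(w)$ are within $\eta/\theta$ of $\tau+\frac12$. By (5), for $\pi\in\Lambda$ the value $W^\pi(h_i)$ is an average of the $e_x(W^\pi)$ and of $\sigma$, and the weight of $\sigma$ is at most $\epsilon$. Since $\epsilon q\le\eta$, the upper bound follows from $e_x(W^\pi)\le e_x(u)$, and the lower bound follows by taking $\pi=g$.

For (3), part (2) gives $\tau-5\le w(h_{i-5})\le\tau-4$. By (4),
$$\tau-16\theta^l\le o_x(w)\le\tau-14\theta^l .$$
The bounds on claims follow by averaging and Lemma 4(1), applied to each $\pi\in\Lambda$.

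For (4), unit $i-8$ has age $\alpha-8\le7$ and holds $\tau+8$. By (S1) and parts (2) and (3), $F(w)$ is nominal in stage 1. Suppose $F(w)$ is nominal in stages up to $j\le\alpha-8$. Then $w\le F(w)$ and (S6) make $w$ nominal in those stages, so $F(w)$ is nominal in the next stage, if there is one. ∎

**Lemma 6.** *Under (6) with $t<q-16$, every policy $g'$ that is greedy for $u$ is on schedule at time $t+1$.*

**Proof.** Lemma 1 gives $W^{g'}\ge F(u)\ge W^g$. With Lemma 5(4), this proves (S6). It also carries over the value conditions in (S1) for units of age $\alpha\le10$. We check the other conditions unit by unit, where $\alpha$ is the age at time $t$.

*Ages 0 to 10.* Consider a $\tau$-false latch in a layer $l\ge\alpha+4$. By Lemma 5(3), opening it has value at least $\tau-16\theta^l$ and closing it has value at most $\tau-100\theta^l$. So $g'$ opens it.

*Signals at ages 11 to 15.* From now on, signals and $e_0$ are evaluated at $u$, and "true" and "false" refer to $\tau+16$. By (1) and Lemma 5(4), $\delta_{v,b}$ is 0 for true latches and 1 for false ones. By (4), $\tau<e_0<\tau+1$.

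By Lemma 5(2), $\xi_j=0$ if $\alpha+j\ge16$, and $\xi_j\in[15/16,1]$ otherwise. This gives the following table, in which zeros are exact and the other entries are correct to within $1/4$.

| $\alpha$ | 11 | 12 | 13 | 14 | 15 |
|---|---|---|---|---|---|
| $\chi$ | $1$ | $-1$ | $1$ | $-1$ | $0$ |
| $\psi$ | $-1$ | $1$ | $1$ | $0$ | $0$ |

*Age 11.* The pins of sign $+$ have the largest exit value, $e_+=e_0+\zeta\theta^{17}\chi$. Every latch has exit value at most $e_0-\zeta$.

Suppose $W^\pi(h_i)\ge e_+$ for some $\pi\in\Lambda$. Then no exit term in (5) is positive, so $\sigma\ge e_+>\tau$. By (S1) and Lemma 4(2) with $s=\tau$, the left side of (5) is at most $\omega\epsilon q-\omega\theta^{16}\zeta<0$, a contradiction. Hence $u(h_i)<e_+$, and $g'$ opens all pins of sign $+$.

*The hub at ages 12 to 15.* For $\pi\in\Lambda$, let $\hat y_\pi$ solve (5) with $e_x(u)$ in place of $e_x(W^\pi)$. Then $W^\pi(h_i)\le\hat y_\pi$. Let $\bar\phi_\pi$ be the mean signal of the pins that $\pi$ opens; by (S2) there is at least one. Then
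$$\hat y_\pi-e_0-\zeta\bar\phi_\pi=\frac{\omega\epsilon(\sigma-e_0-\zeta\bar\phi_\pi)+\zeta\sum_{\text{latches}}p_x(\phi_x-\bar\phi_\pi)}{\omega\epsilon+\sum_xp_x}.$$
The denominator is at least $1/m$, and $\theta^{l(x)}|\phi_x-\bar\phi_\pi|\le70$ for every latch. Therefore
$$|\hat y_\pi-e_0-\zeta\bar\phi_\pi|\le71m\omega\zeta\le\theta^{19}\zeta.\tag{7}$$

By Lemma 5, $u$ and $W^g$ agree on $Y_i$, except at the hubs $h_{i-j}$ with $\alpha+j\le15$. There they differ by at most $4\eta/\theta$. Consequently
$$0\le e_x(u)-e_x(W^g)\le4\eta^2/\theta\le\theta^{19}\zeta,\tag{8}$$
and the difference is zero when $\alpha=15$. In particular, $W^g(h_i)\ge\hat y_g-\theta^{19}\zeta$. So both $W^g(h_i)$ and $y:=u(h_i)$ lie within $2\theta^{17}\zeta$ of $e_0$.

Under $u$, opening a true latch of layer $l$ has a common value $O_l$, and opening a false one has value $O_l-\theta^l\zeta$. Put $O_0=y$. The estimates above give
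$$|O_l-y-l(4\psi-\theta^{16})\zeta|\le\theta^{17}\zeta,\tag{9}$$
$$o_x(W^g)\ge o_x(u)-4\theta^{17}\zeta,\qquad W^g(h_i)\ge y-4\theta^{17}\zeta.\tag{10}$$

*Pins at ages 12 to 14.* The pins of sign $(-1)^\alpha$ have signal $-\theta^{17}|\chi|$, and every $\pi\in\Lambda$ leaves one of them open. Thus $\bar\phi_\pi\le\theta^{17}|\chi|\,r/(r+2)$. By (7), $y<e_0+\zeta\theta^{17}|\chi|$. So $g'$ opens all pins of the opposite sign, which is (S2) at the next age.

*Latches at ages 12 and 13.* Here (9) gives $O_l-\theta^l\zeta>O_{l-1}$ for all $l$. By averaging, $u\le O_{l-1}$ at the claims of layer $l-1$. So $g'$ opens every latch, which is (S3).

*Gates and selectors at age 13.* The policy $g$ opens all latches, and a claim moves to its own latch with probability $3/4$. By (10), a true claim of layer $l$ has
$$u\ge W^g\ge O_l-\tfrac14\theta^l\zeta-4\theta^{17}\zeta.$$
Under any $\pi\in\Lambda$, a false latch of layer $l$ has value at most $O_l-\theta^l\zeta$, whether it is open or closed. A false claim therefore has $u\le O_l-\frac34\theta^l\zeta$.

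So within each layer, every true claim exceeds every false claim by at least $\theta^{15}\zeta$. A gate of a true claim that has a choice must choose between two true claims and two false claims. Hence $g'$ follows $\tau+16$. It also spells $\tau+16$, because $(1-\epsilon)\theta^{15}\zeta>\epsilon mq$. This is (S4).

*Latches, gates and selectors at ages 14 and 15.* Now $\psi=0$, so $O_l<y$ for $l\ge1$. In particular, $g'$ closes every latch of layer 1.

By (S4), under $g$ a true claim leads only through true claims and true latches until the process reaches the hub or exits. Averaging with (9) and (10) gives
$$u\ge y-l\theta^{16}\zeta-5\theta^{17}\zeta\quad\text{at the true claims of layer }l.\tag{11}$$
For $l<14$ the right side exceeds $O_{l+1}$. So $g'$ closes every true latch.

Next let $l$ be a layer whose false latches $g$ opens. This means $l\ge1$ at age 14 and $l\ge2$ at age 15. Lemma 4(1) and averaging give
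$$u\le y-100\theta^{l+1}\zeta\quad\text{at the false claims of layer }l.\tag{12}$$
For $l<14$ this is less than $O_{l+1}-\theta^{l+1}\zeta$, so $g'$ opens the false latches of layer $l+1$. By (11) and (12), the true claims of layer $l$ again exceed the false ones by at least $\theta^{15}\zeta$. So $g'$ follows $\tau+16$ in layer $l$, and it spells $\tau+16$. At age 14 this proves (S4) and (S5) for the next age.

*Completion at age 15.* Under $g$, the selectors spell $\tau+16$ and an excursion from the hub meets no open latch. Since $\chi=0$ and the difference in (8) vanishes, every pin has $e_x(W^g)=e_0<\tau+16$. By (5), $y\ge W^g(h_i)>e_0$. So $g'$ closes all pins.

We have shown that $g'$ spells $\tau+16$, follows it in layers $l\ge2$, and closes all pins, all true latches and all latches of layer 1. No open state is then reachable from the hub or from a true claim of layer 14, so $W^{g'}=\tau+16$ at those states. Also, $g'$ opens the false latches in layers $l\ge3$. This is (S1) at age 0. ∎

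### 2.4. The lower bound

The following theorem says that, however the local sets are chosen, the value at a fixed state grows at most linearly with the number of iterations, while its optimal value is exponentially large.

**Theorem 7.** *There is an absolute constant $c>0$ such that, for every sufficiently large $n$ and every distribution $d$ on $\{0,1\}^n$, there are a discounted MDP and a state $x_0$ with the following properties.*

1. *The MDP has $n$ states and two actions per state. Its data $P,R,\gamma$ are rational, with total bit length polynomial in $n$.*
2. *The zero function is the value function of a policy, and $V^*(x_0)\ge2^{2cn}$.*
3. *Run VSI with local sets from $V_0=0$, with radius at most $cn$ and $N\le2^{cn}$ samples from $d$ per iteration. With probability at least $1-2^{-cn}$, and with certainty if $N=0$,*
$$V_k(x_0)\le V^{g_k}(x_0)\le k+2\qquad\text{for all }k\le2^{cn},$$
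*simultaneously for all choices of the sets $\Lambda_k$ and of the greedy policies $g_k$.*

**Proof.** Take the construction with $m=\Theta(n)$ and at most $n$ states. Pad it with states that are never entered and move straight to $\bot$. Choose $c$ so that $3cn\le2r-2$ for large $n$. Then $cn\le r$ and $2^{2cn}\le q-150$. Put $x_0=h_0$.

*The initial policy.* Define $\pi_0$ using the ages at time 128. In a unit of age at most 11, it closes all pins, spells and follows $\tau$, and closes exactly the $\tau$-true latches. In the other units it obeys (S2)–(S5). At the control states of units of age at least 8, it takes actions that attain the nominal values. Its remaining choices are arbitrary. Then $\pi_0$ is on schedule at time 128, and $W^{\pi_0}(x_0)=128$.

*The samples.* Call $\pi$ *blocked* if it opens a pin in every unit. If its largest hub value were positive, (3) and (5) would give $10/m\le\omega\epsilon q$, which is false. So all its hub values and exit values are nonpositive, and $W^\pi\le2$ everywhere. By Lemma 5(1), $W^\pi\le W^{\pi_0}$.

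Interchange the two action labels at each pin independently with probability $1/2$. A fixed element of $\{0,1\}^n$ then fails to be blocked with probability at most $16\cdot4^{-(r+1)}=4^{1-r}$. Fix a labeling under which the unblocked policies have $d$-probability at most $4^{1-r}$. At most $2^{2cn}$ samples are relevant, so all of them are blocked with probability at least $1-2^{-cn}$. Assume this event from now on.

*Discounting.* Let $H\ge1$ bound the expected time to reach $\bot$ over all states and policies, and put $B=H\max|R|$. Let $\mu$ be the least nonzero difference between the values of the two actions at a state, taken over all states and all pointwise maxima of functions $W^\pi$. By Cramer's rule, $H$ and $1/\mu$ can be bounded by $2^{\mathrm{poly}(n)}$. So there is a rational $\kappa\in(0,1)$ of polynomial bit length with
$$2\kappa B(H+4q)<\min\{\mu,1\}.$$

Define the discounted MDP by
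$$P'=(1-\kappa)I+\kappa P,\qquad\gamma=\frac1{1+\kappa^2},\qquad R'=\gamma\kappa R .$$
An action that had value $Q$ at $x$ under $w$ now has value $\gamma\big((1-\kappa)w(x)+\kappa Q\big)$. Greedy policies are therefore the same in the two models, and $\|L(w)-w\|\le4\kappa B$ whenever $\|w\|\le B$.

With $P_\pi$ and $R_\pi$ denoting the undiscounted transitions and rewards of $\pi$, we also have $(1+\kappa)V^\pi=R_\pi+P_\pi V^\pi$. This gives $\|V^\pi\|\le B$ and $((1+\kappa)I-P_\pi)(W^\pi-V^\pi)=\kappa W^\pi$. Hence
$$\|V^\pi-W^\pi\|\le\kappa HB<\tfrac12.\tag{13}$$

*The run.* Start VSI from $V_0=V^{\pi_0}$. Let $u_k$ be the maximum of $W^\pi$ over $\{\pi_0\}\cup\Delta_0\cup\dots\cup\Delta_{k-1}$. Every function to which $L$ is applied lies between $V_0$ and $V^*$, so induction gives
$$\|V_k-u_k\|\le\kappa B(H+4k)<\mu/2\qquad(k\le q).$$
Thus $g_k$ is greedy for $u_k$.

We claim that, for $k\le2^{cn}$, the function $u_k$ has the form (6) for some $t\le128+k$. For $k=0$, take $\Lambda=\{\pi_0\}$. Given the claim for $k$, Lemma 6 puts $g_k$ on schedule at time $t+1$. The samples do not affect $u_{k+1}$, so $u_{k+1}=u_k$ if $\Lambda_k$ is empty. Otherwise $g_k\in\Lambda_k$, and $W^{g_k}\ge u_k$ by Lemma 1. Then $u_{k+1}=\max_{\pi\in\Lambda_k}W^\pi$, which proves the claim.

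Lemma 5(2) now gives $W^{g_k}(x_0)\le129+k$. Some policy has undiscounted value $q-1$ at $x_0$. By (13),
$$V^{g_k}(x_0)-V_0(x_0)\le k+2,\qquad V^*(x_0)-V_0(x_0)\ge q-130.$$
Also $V_k\le V^{g_k}$, by Lemma 1.

Finally, add $\gamma\sum_{x'}P'^{\,a}_{xx'}V_0(x')-V_0(x)$ to each reward $R'(x,a)$. This subtracts $V_0$ from every value function and every iterate, preserves greedy policies, and keeps the bit length polynomial. The run now starts from zero, and (1)–(3) follow. ∎

We remark that the proof also applies when $g_{k+1}$ is taken greedy for $\max_{\pi\in\Delta_k}V^\pi$ directly, with every $\Lambda_k$ nonempty. This is the multi-policy improvement step of policy set iteration (Chang, 2013), and Howard's PI is the case $\Delta_k=\{g_k\}$.

## 3. Concluding remark

For two actions per state, Theorems 2 and 7 place the radius needed for a polynomial iteration bound between $cn$ and $n/2$. We have not optimized $c$, which is very small, and the exact threshold is open. The discount factor of the example is exponentially close to one. For inputs of polynomial bit length this is unavoidable, by the $\gamma$-contraction of VSI (Chang, 2014, Lemma 1).

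Theorem 7 requires each nonempty local set to contain the greedy policy. It also does not cover the policy switching variant VSI–PS, because switching among nearby policies can produce a policy outside the neighborhood. Whether a similar bound holds for VSI–PS is a natural next question.

The rate $(N+1)^{-(k+1)}$ stated for VSI–PS in Chang (2014, Theorem 4) does not settle that question, since its proof multiplies probabilities of dependent events. For one state, uniform $d$, no additional policies and a growing number of actions with distinct rewards, the probability bounded there tends to $1/(N(k+2)+1)$.
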